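# Shared-Prefix Contrasts for Provable Detection and Steering of Arbitrary Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrasts between correct and incorrect responses are used to build reliability detectors and steering directions for large language models (LLMs). Efficient guarantees for such tasks usually require a known input distribution or a well-specified model. We show that neither is needed when the contrasted responses share a prefix. The questions, the language model and the correctness labels may be arbitrary, provided the features of each generation step are conditionally centered and have bounded conditional covariance. Our method repeats principal component analysis of contrasts from the last step to the first. In polynomial time it learns a detector whose best-of-$n$ selection matches the globally best steering schedule of a given coverage, up to the schedule's linearization error. The number of labeled questions does not depend on the feature dimension. The same method gives a detector that is calibrated on all such steered domains without target labels. Statistical-query lower bounds show that neither the shared prefixes nor the conditioning in the covariance bound can be dropped.

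## 1 Introduction

The internal states of an LLM carry information about whether its answer is correct. Probes use this information to flag errors, and steering vectors use it to change what the model generates (Rimsky et al., 2024).

Li et al. (2026) connect these uses in Adaptive Signature Transfer (AdaST). They contrast correct and incorrect responses to one question or reasoning prefix, extract principal components, and combine the resulting detectors across domains. They then steer along the combined direction. Their label budget counts questions, since one reference answer labels many responses. Their theorem covers a Gaussian linear model with fixed subspaces and fixed dimension. It does not analyze the contrasts or the steering step.

Removing the model assumptions meets a computational obstacle. With arbitrary labels, matching the best linear classifier from independent Gaussian examples has statistical-query complexity $D^{\mathrm{poly}(1/\varepsilon)}$ in dimension $D$ (Diakonikolas et al., 2021). Steered accuracy is also nonconcave in the steering vector, and many of its derivatives can vanish at the base model. This leads to the question we study:

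*Can contrasts efficiently recover the benefit of the best steering direction, with no model for the responses or their correctness?*

We answer yes, using responses that branch from a shared prefix. Our method, Branching Signature Learning (BraSL), compresses the last step by contrast PCA, attaches the preceding step, and compresses again. The result either improves the current detector or certifies that no product of linear step features correlates with its errors. Our contributions are:

1. **Global steering guarantee.** Selection by the learned detector competes with every steering schedule of coverage $K$, in time polynomial in $K$, the dimension, the response length and $1/\varepsilon$ (Theorem 1).
2. **Transfer without target labels.** One detector is calibrated on all these steered domains. For long responses with isotropic steps and bounded fourth moments, it also matches each domain's best linear probe in error and AUROC (Theorem 2).
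3. **Lower bounds.** Independent responses to each question require statistical-query complexity $D^{\Omega(\log K)}$. An unconditional covariance bound is insufficient even with branching (Theorem 3).

### 1.1 Related Work

**Agnostic Learning with Correlated Examples.** Pairs that share a block of coordinates underlie the algorithms of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) for the uniform distribution. For Gaussian inputs, Diakonikolas et al. (2024) use membership queries and PCA to learn halfspaces agnostically in time $\mathrm{poly}(D)2^{\mathrm{poly}(1/\varepsilon)}$. Without restrictions on the inputs, membership queries do not help (Feldman, 2009). Our source is unknown and may be strongly dependent, and the learner never chooses a token.

**Agnostic Policy Optimization.** Kearns et al. (1999) and Krishnamurthy et al. (2025) study the sample complexity of competing with a policy class. Efficient global guarantees typically require approximating advantage functions (Agarwal et al., 2021) or representing the optimal regularized policy (Foster et al., 2025). The best-of-$n$ analysis of Huang et al. (2025) requires an accurate reward model. We know of no earlier polynomial-time guarantee like Theorem 1 without such a condition.

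**Sequential Compression and Multicalibration.** Our sweep follows the tensor-train SVD (Oseledets, 2011). Its closest precursor is the agnostic learner for matrix product states of Bakshi et al. (2024), which builds on Cramer et al. (2010). Diakonikolas and Kane (2024) use related recursions for positive mixtures. Our additional observation is that branched continuations give a matrix of trace at most one that controls the truncation error, even when every feature depends on the whole past. The outer training loop is multicalibration (Hébert-Johnson et al., 2018). Its uses for transfer and decisions follow Kim et al. (2022) and Gopalan et al. (2023).

## 2 Method

### 2.1 Responses and Steered Domains

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration under a law $P$. The field $\mathcal F_0$ contains the question and hidden information such as its reference answer. The field $\mathcal F_t$ adds the first $t$ steps of the response. Correctness is any $\mathcal F_N$-measurable label $y\in\{0,1\}$. At step $t$ we observe an $\mathcal F_t$-measurable feature $\xi_t\in\mathbb R^D$.

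**Assumption 1.** Almost surely, $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $F_t:=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\preceq I$.

For steering, take $\xi_t$ to be the gradient of the step's log-probability with respect to the steering vector, evaluated at zero. This feature is centered, and $F_t$ is its Fisher information. Any known deterministic bound on $F_t$ reduces to Assumption 1 by whitening.

A *pair branched at $t$* consists of two responses that are conditionally independent given $\mathcal F_{t-1}$. The learner draws questions, samples responses and branched pairs from the base model, and observes their features and labels.

For $K\ge1$, define

$$
\Theta_K=\Big\{\theta\in(\mathbb R^D)^N:\sum_t\|\theta_t\|^2\le\log K\Big\},\qquad
L_\theta=\prod_{t=1}^N(1+\theta_t^\top\xi_t).
$$

For $\theta\in\Theta_K$, iterated conditioning gives

$$
\mathbb E[L_\theta\mid\mathcal F_0]=1,\qquad
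\mathbb E[L_\theta^2\mid\mathcal F_0]\le\prod_t(1+\|\theta_t\|^2)\le K. \tag{1}
$$

We call $K$ the coverage. For a law $Q$ with density $L=dQ/dP$, its *linearization error* is

$$
\Delta_K(Q)=\inf_{\theta\in\Theta_K}\mathbb E|L-L_\theta|.
$$

For a constant steering vector in $\Theta_K$ acting smoothly on each step, this error is $O(\log K/\sqrt N)$ (Lemma 4). It is zero for stepwise mixtures of source models with weights in $\Theta_K$, when $\xi_t$ lists their centered and rescaled likelihood ratios.

### 2.2 Shared-Prefix Signatures

The following *audit* takes an observable residual $z$ with $|z|\le1$ and a tolerance $\alpha\in(0,1)$. Put $\phi_t=(1,\xi_t)$, $\tau=\alpha^2/(12N^2)$ and $s_{N+1}=1$. For $t=N,\dots,1$, form

$$
u_t=\phi_t\otimes s_{t+1},\qquad M_t=\mathbb E[zz'\,u_tu_t'^\top], \tag{2}
$$

where primes mark the second response of a pair branched at $t$. Estimate $M_t$ on fresh questions and symmetrize. Let the rows of $B_t$ be its orthonormal eigenvectors with estimated eigenvalue at least $2\tau$. The signature of the remaining response is $s_t=B_tu_t$.

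At $t=N$ with $z=y$, this is a weighted, uncentered form of the contrast PCA in AdaST. Indeed, given a prefix with success probability $\pi$, the conditional mean of $y\xi_N$ is $\pi(1-\pi)$ times the difference between the two class means.

Finally, estimate $b=\mathbb E[zs_1]$ by $\widehat b$. Accept if $\|\widehat b\|\le3\alpha/8$. Otherwise return

$$
\psi=\operatorname{clip}_{[-1,1]}\Big(\frac{\alpha\,\widehat b^\top s_1}{8\|\widehat b\|}\Big).
$$

### 2.3 Detector Training

The detector assigns scores $f_1,\dots,f_n\in[0,1]$ to $n$ independent responses to one question. Given a grid size $J$, let $p_i=\lfloor Jf_i\rfloor/J$. Let $\sigma_i$ be the probability of selecting response $i$ when a highest-scoring response is chosen uniformly. We omit the index for response 1. During training, the other $n-1$ responses are unlabeled and are shared by both branches of a pair.

Start from $f_i=1/2$, set $\gamma=\alpha^2/40$, and repeat:

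1. Audit $z=(y-f)\mathbf 1\{p=v\}$ for each grid value $v$. If an audit returns $\psi$, set $g_i=\psi(\text{response }i)\mathbf 1\{p_i=v\}$.
2. If all audits accept, estimate $\mathbb E[(y-f)\sigma]$ within $\alpha/4$. Stop if the estimate has magnitude at most $\alpha/2$. Otherwise set $g_i=\pm\sigma_i$, using its sign.
3. Update every $f_i$ to $\operatorname{clip}_{[0,1]}(f_i+\gamma g_i)$.

Step 2 prevents selection from exploiting errors of the detector. On a new question, the detector replays these updates and needs no labels.

## 3 Finite-Sample Analysis

Fix $K\ge1$ and $\varepsilon,\delta\in(0,1/2]$. We call a run *efficient* if it uses $\mathrm{poly}(N,K,1/\varepsilon,1/\delta)$ questions, and if its number of responses, training time and prediction time are $\mathrm{poly}(D,N,K,1/\varepsilon,1/\delta)$. The polynomials are universal. Time is measured in real arithmetic, with eigendecomposition as a polynomial-time primitive.

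### 3.1 Steering Analysis

**Theorem 1 (Selection matches the best steering).** *Under Assumption 1, let $n=\lceil4K/\varepsilon^2\rceil$. With probability at least $1-\delta$, an efficient run of BraSL returns a detector for which*

$$
\Pr(\text{the selected response is correct})\ \ge\ \sup_{Q\ll P}\big\{\mathbb E_Q\,y-2\Delta_K(Q)\big\}-\varepsilon .
$$

The proof is in Appendix B. The comparison is global and allows a different steering vector at every step. It holds even when correctness cannot be predicted accurately from the features.

Some power of $K$ is unavoidable in the pool size. Suppose the steps are fair signs and exactly one string is correct. A schedule with $K=e^N$ always produces that string, while a pool contains it with probability at most $n2^{-N}$.

### 3.2 Transfer Analysis

We now score a single response, so $n=1$. For a unit vector $w$ and a schedule $\theta$, define the probe

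$$
X_{w,\theta}=\frac1{\sqrt N}\sum_t w^\top(\xi_t-F_t\theta_t)
+\Big(1-\frac1N\sum_t w^\top F_tw\Big)^{1/2}G, \tag{3}
$$

where $G$ is an independent standard normal. The second term adds noise equal to the unused variance allowance. When all $F_t=I$, it vanishes. In that case (3) is, up to an additive constant, the linear probe $w^\top x$ of the pooled state $x=N^{-1/2}\sum_t\xi_t$.

**Theorem 2 (One detector for all steered domains).** *Under Assumption 1, with probability at least $1-\delta$, an efficient run of BraSL returns a score $p$ with the following properties.*

*(a) For every $Q\ll P$,*

$$
\mathbb E_Q\big|\mathbb E_Q[y\mid p]-p\big|\le\Delta_K(Q)+2\varepsilon .
$$

*(b) Suppose also that $\mathbb E[(w^\top\xi_t)^4\mid\mathcal F_{t-1}]\le\kappa$ for all unit $w$, where $\kappa\ge1$. Suppose $N\ge(\kappa K/\varepsilon)^C$ for a universal constant $C$. Then, for every $Q$ and $\theta\in\Theta_K$ with $\mathbb E|L-L_\theta|\le\varepsilon$,*

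$$
Q\big(\mathbf 1\{p>\tfrac12\}\ne y\big)\le\inf_{w,b}Q\big(\mathbf 1\{X_{w,\theta}>b\}\ne y\big)+24\varepsilon .
$$

*If $\pi=\mathbb E_Qy\in(0,1)$, then also*

$$
\mathrm{AUROC}_Q(p)\ge\sup_w\mathrm{AUROC}_Q(X_{w,\theta})-\frac{12\varepsilon}{\pi(1-\pi)} .
$$

Ties count one half in AUROC. The proof is in Appendix C.

Taking $Q=P$ and $F_t=I$ gives agnostic learning of halfspaces in fully polynomial time, although the steps may be discrete, dependent and of unknown law. Gaussian learning with membership queries is a special case. A query learner can simulate branched Gaussian steps for any $N$, and can sample the steps given $x$ at prediction time.

### 3.3 Lower Bounds

A statistical-query learner asks for means of $[-1,1]$-valued functions of one labeled question. It may receive any answers within a tolerance $\nu$.

**Theorem 3 (Branching and conditioning are needed).** *Fix an odd $m$, integers $R,N\ge1$, and $\nu>0$ with $\nu^2\ge2\{(1+D^{-m/4})^R-1\}$. Consider a learner that makes $T$ queries, where*

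$$
T+1\le\nu^2\,2^{-R-3}\lfloor e^{\sqrt D/4}\rfloor,
$$

*and outputs a rule for selecting one of $n$ unlabeled responses. In each case below there are a model, a law $Q$ and valid query answers with the stated properties.*

*(a) Suppose each question comes with $R$ independent responses. Assumption 1 holds, $\mathbb E_Qy\ge\frac12+\frac15m^{-1/4}$, and $\Delta_K(Q)\le m\sqrt{2K/N}$ for $K=e^{2m}$. With probability at least $1/2$, the rule has accuracy at most $\frac12+\frac{n\nu}2$.*

*(b) Set $R=1$ in the bounds, but allow any number of branched pairs per question. Assumption 1 holds with $F_t\preceq I$ replaced by $\mathbb EF_t=I$. Moreover, $\mathbb E_Qy\ge\frac12+\frac{3^{-m}}{4m}$ and $\Delta_2(Q)=O(N^{-1/2})$. With probability at least $1/2$, the rule has accuracy at most $\frac12+\frac\nu2$.*

The proof is in Appendix D. Fix $m$, $R$ and $n$, and let $D$ grow. A successful learner then needs $\exp(\Omega(\sqrt D))$ queries or tolerance $O(D^{-m/8})$. This tolerance is $D^{-\Omega(\log K)}$ in (a) and $D^{-\Omega(\log(1/\varepsilon))}$ in (b). Theorem 1 solves the instances in (a) with a polynomial of fixed degree.

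## 4 Conclusion

Repeating contrast PCA along shared prefixes gives global guarantees for detection and steering without modeling the language model or its errors. Several limits remain:

- The output is a selection rule, and does not identify the best steering vector.
- The coverage $K$ can be pessimistic when the conditional Fisher matrices are far below their common bound.
- Transfer covers changes in the response law with essentially the same correctness rule.
- The polynomial exponents are large, and we report no experiments.

Whether a bound on the total Fisher information of a response can replace the stepwise bound is left open.

## A Additional Lemmas

Write $\mathbb E_t$ for expectation given $\mathcal F_t$. A *unit product* is $\prod_{t=1}^Nc_t^\top\phi_t$, where each $c_t\in\mathbb C^{D+1}$ has norm one.

**Lemma 1 (Conditional second moments).** *For fixed matrices $B_t$ with orthonormal rows, $\mathbb E_{t-1}[u_tu_t^\top]\preceq I$ and $\mathbb E_{t-1}[s_ts_t^\top]\preceq I$. For unit vectors $c_j$, we have $\mathbb E|\prod_{j<t}c_j^\top\phi_j|^2\le1$.*

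**Proof.** Assumption 1 gives $\mathbb E_{t-1}[\phi_t\phi_t^\top]=\operatorname{diag}(1,F_t)\preceq I$. The last claim follows by iterated conditioning. For the others, induct backward from $s_{N+1}=1$:

$$
\mathbb E_{t-1}[u_tu_t^\top]
=\mathbb E_{t-1}\big[\phi_t\phi_t^\top\otimes\mathbb E_t[s_{t+1}s_{t+1}^\top]\big]
\preceq\mathbb E_{t-1}[\phi_t\phi_t^\top]\otimes I\preceq I .
$$

Multiplying by $B_t$ and $B_t^\top$ preserves the bound. ∎

**Lemma 2 (Audit).** *The audit can be run with $\mathrm{poly}(N,1/\alpha,1/\delta)$ questions and $\mathrm{poly}(D,N,1/\alpha,1/\delta)$ responses and time, so that the following holds with probability at least $1-\delta$. If it accepts, then $|\mathbb E[z\Pi]|\le\alpha$ for every unit product $\Pi$. If it returns $\psi$, then $\mathbb E[z\psi]\ge\alpha^2/40$.*

**Proof.** *Rank and estimation.* Condition on $B_{t+1},\dots,B_N$, and assume inductively that $\dim s_{t+1}\le1/\tau$. Put $v_t=\mathbb E_{t-1}[zu_t]$. Lemma 1 and Cauchy–Schwarz give $\|v_t\|\le1$. Since the branches are conditionally independent,

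$$
M_t=\mathbb E[v_tv_t^\top]\succeq0,\qquad \operatorname{tr}M_t\le1 .
$$

Let $H=zz'u_tu_t'^\top$. Then $\|\mathbb E_0H\|_F\le1$, and

$$
\mathbb E\|H\|_F^2\le\mathbb E\big[(\mathbb E_{t-1}\|u_t\|^2)^2\big]\le(D+1)^2/\tau^2 .
$$

Average $H$ over $\lceil(D+1)^2/\tau^2\rceil$ pairs drawn independently given one question. This average has mean squared Frobenius norm at most 2. Now average over $\lceil4N/(\delta\tau^2)\rceil$ questions. By Markov's inequality, $\|\widehat M_t-M_t\|_{\rm op}\le\tau$ except with probability $\delta/(2N)$.

On this event, Weyl's inequality shows that at most $1/\tau$ directions are retained, which continues the induction. The projection $E_t=I-B_t^\top B_t$ onto the discarded directions satisfies

$$
\|E_tM_tE_t\|_{\rm op}\le3\tau. \tag{4}
$$

Since $\mathbb E\|s_1\|^2\le1/\tau$, another $\lceil128/(\alpha^2\tau\delta)\rceil$ questions give $\|\widehat b-b\|\le\alpha/8$ except with probability $\delta/2$. All matrices have polynomial size.

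*Acceptance.* Fix a unit product $\Pi$. Define

$$
e_{N+1}=1,\quad e_t=B_t(c_t\otimes e_{t+1}),\quad
A_t=\prod_{j<t}c_j^\top\phi_j,\quad
I_t=\mathbb E[zA_t\,e_t^\top s_t].
$$

Then $\|e_t\|\le1$, $I_{N+1}=\mathbb E[z\Pi]$ and $I_1=e_1^\top b$. Since $A_t$ is $\mathcal F_{t-1}$-measurable,

$$
I_{t+1}-I_t
=\mathbb E\big[zA_t(c_t\otimes e_{t+1})^\top E_tu_t\big]
=\mathbb E\big[A_t(c_t\otimes e_{t+1})^\top E_tv_t\big].
$$

By Cauchy–Schwarz, Lemma 1 and (4), this has modulus at most $\sqrt{3\tau}$. Hence

$$
|\mathbb E[z\Pi]|\le\|b\|+N\sqrt{3\tau}=\|b\|+\alpha/2 .
$$

Acceptance implies $\|b\|\le\alpha/2$, as required.

*Rejection.* Let $S=\widehat b^\top s_1/\|\widehat b\|$. Then $\mathbb E[zS]\ge\alpha/4$ and $\mathbb ES^2\le1$. Clipping $S$ at $\pm c$ changes it by at most $S^2/(4c)$. Taking $c=8/\alpha$ gives

$$
\mathbb E[z\psi]\ge\frac\alpha8\Big(\frac\alpha4-\frac\alpha{32}\Big)\ge\frac{\alpha^2}{40}.\qquad∎
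$$

**Lemma 3 (Training).** *Training can be run with $\mathrm{poly}(N,J,1/\alpha,1/\delta)$ questions, and with responses and time polynomial in these parameters, $D$ and $n$. With probability at least $1-\delta$, its output satisfies*

$$
\big|\mathbb E[(y-f)\mathbf 1\{p=v\}\Pi]\big|\le\alpha,
\qquad
\big|\mathbb E[(y-f)\sigma]\big|\le\alpha \tag{5}
$$

*for every grid value $v$ and unit product $\Pi$. Permuting the responses permutes their scores.*

**Proof.** Every update preserves the permutation property. Adjoin the other $n-1$ responses to each $\mathcal F_t$. They are independent of response 1 given the original $\mathcal F_0$, so Assumption 1 and Lemma 2 still apply.

When all audits and estimates succeed, each update has $|g|\le1$ and $\mathbb E[(y-f)g]\ge\gamma$. Clipping to $[0,1]$ cannot increase the distance to $y$. Thus $\mathbb E(y-f)^2$ falls by at least $2\gamma^2-\gamma^2=\gamma^2$.

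This quantity starts at $1/4$, so there are at most $1/(4\gamma^2)$ updates. Cap the run at that number and divide $\delta$ among its audits and estimates. The stopping conditions give (5). Replaying the updates on a pool takes polynomial time. ∎

**Lemma 4 (Smooth steering).** *Let $L=\prod_tr_t$, where $r_t>0$ is $\mathcal F_t$-measurable and $\mathbb E_{t-1}r_t=1$. Suppose*

$$
\mathbb E_{t-1}\big[(r_t-1-\theta_t^\top\xi_t)^2/r_t\big]\le C_0\|\theta_t\|^4 .
$$

*Then $\mathbb E|L-L_\theta|\le\big(\exp(C_0\sum_t\|\theta_t\|^4)-1\big)^{1/2}$. For a constant schedule in $\Theta_K$, the sum is at most $(\log K)^2/N$.*

**Proof.** Under $Q$, the ratio $(1+\theta_t^\top\xi_t)/r_t$ has conditional mean one and conditional variance at most $C_0\|\theta_t\|^4$. Hence $L_\theta/L$ has mean one and second moment at most $\exp(C_0\sum_t\|\theta_t\|^4)$. Apply Cauchy–Schwarz to $\mathbb E|L-L_\theta|=\mathbb E_Q|1-L_\theta/L|$. ∎

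## B Proof of Theorem 1

Apply Lemma 3 with $J=1$ and $\alpha=\varepsilon/(2n+4\sqrt K)$. Fix $Q\ll P$ and $\theta\in\Theta_K$, and write $\Delta=\mathbb E|L-L_\theta|$.

By (1), $L_\theta$ is a unit product times a scalar at most $\sqrt K$. Summing (5) over the two grid values gives

$$
\mathbb E_Qy=\mathbb E[yL]\le\mathbb E[fL]+\Delta+2\alpha\sqrt K .
$$

Let $L_i$ be the density evaluated on response $i$, and let $\bar L=n^{-1}\sum_iL_i$. The copies of $L_\theta$ are independent given $\mathcal F_0$, so (1) gives $\mathbb E|\bar L-1|\le\Delta+\sqrt{K/n}$. By exchangeability, $L_i\ge0$ and $f_i\in[0,1]$,

$$
\mathbb E[fL]=\mathbb E\Big[\frac1n\sum_if_iL_i\Big]
\le\mathbb E\big[\bar L\max_if_i\big]
\le\mathbb E\max_if_i+\Delta+\sqrt{K/n}.
$$

By the second part of (5), the selected response has accuracy

$$
n\,\mathbb E[y\sigma]\ge n\,\mathbb E[f\sigma]-n\alpha=\mathbb E\max_if_i-n\alpha .
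$$

Combining these bounds, the accuracy is at least

$$
\mathbb E_Qy-2\Delta-\sqrt{K/n}-(n+2\sqrt K)\alpha\ \ge\ \mathbb E_Qy-2\Delta-\varepsilon .
$$

The event (5) does not depend on $Q$ or $\theta$, so we may optimize over both. ∎

## C Proof of Theorem 2

Apply Lemma 3 with

$$
n=1,\qquad J=\lceil1/\varepsilon\rceil,\qquad
\beta=\frac{\varepsilon}{5\sqrt K},\qquad
\alpha=\frac{\beta^4}{2(J+1)\sqrt{2K}} .
$$

### C.1 Calibration

For $\theta\in\Theta_K$, (5) and $|f-p|\le1/J$ give

$$
\sum_v\big|\mathbb E_Q[(y-p)\mathbf 1\{p=v\}]\big|
\le\frac1J+\mathbb E|L-L_\theta|+(J+1)\alpha\sqrt K .
$$

This proves (a). Under the hypotheses of (b), it also gives

$$
|\mathbb E_Q[(y-p)U(p)]|\le3\varepsilon\quad\text{for every function } U \text{ with } |U|\le1. \tag{6}
$$

### C.2 From Products to Characteristic Functions

We adapt the product approximation of McLeish (1974). Fix $w$, $\theta$ and a real $s$ with $|s|\le\beta^{-2}$. For $C$ large enough, $N\ge\beta^{-8}$. Put $v=s/\sqrt N$, so $|v|\le1$.

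Adjoin an independent standard normal $G_t$ at each step, and define

$$
\zeta_t=w^\top\xi_t+(1-w^\top F_tw)^{1/2}G_t,\qquad
\ell_t=\theta_t^\top\xi_t,\qquad
\mu_t=w^\top F_t\theta_t,\qquad
\chi_t=\zeta_t-\mu_t .
$$

Given the past, $\zeta_t$ has mean zero and variance one, and $\mathbb E_{t-1}[\ell_t\zeta_t]=\mu_t$. We may realize (3) as $X=N^{-1/2}\sum_t\chi_t$.

Let $\rho_t=\|\theta_t\|$ and $\Lambda=3\kappa^{1/4}+\sqrt{\log K}$. The conditional $L^4$ norms of $\chi_t$ and $\ell_t$ are at most $\Lambda$ and $\Lambda\rho_t$, and $|\mu_t|\le\rho_t\le\Lambda$. We compare

$$
a_t=1-v^2/2+\ell_t+iv\zeta_t
\qquad\text{and}\qquad
b_t=(1+\ell_t)e^{iv\chi_t}.
$$

Note that $\prod_tb_t=L_\theta e^{isX}$, and

$$
b_t-a_t=\big(e^{iv\chi_t}-1-iv\chi_t+v^2/2\big)+\big(\ell_t(e^{iv\chi_t}-1)-iv\mu_t\big).
$$

Use Taylor's formula and Hölder's inequality, with $\mathbb E_{t-1}\chi_t^2=1+\mu_t^2$ and $\mathbb E_{t-1}[\ell_t\chi_t]=\mu_t$. They give

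$$
(\mathbb E_{t-1}|b_t-a_t|^2)^{1/2}\le2\Lambda^2|v|(|v|+\rho_t),\qquad
|\mathbb E_{t-1}(b_t-a_t)|\le\Lambda^3v^2(|v|+\rho_t).
$$

Also $(\mathbb E_{t-1}|a_t-1|^2)^{1/2}\le2(|v|+\rho_t)$. Therefore both $\mathbb E_{t-1}|a_t-b_t|^2$ and $|\mathbb E_{t-1}[\bar a_t(a_t-b_t)]|$ are at most

$$
\lambda_t=5\Lambda^4|v|(|v|+\rho_t)^2 .
$$

The conditional second moments of $a_t$ and $b_t$ are at most $k_t=1+\rho_t^2+v^4/4$, and $\prod_tk_t\le2K$. The difference $W_t=\prod_{j\le t}a_j-\prod_{j\le t}b_j$ thus has $\mathbb E|W_t|^2\le8K$. It satisfies

$$
W_t=W_{t-1}a_t+(a_t-b_t)\prod_{j<t}b_j .
$$

Expanding the square gives $\mathbb E|W_t|^2\le k_t\mathbb E|W_{t-1}|^2+10K\lambda_t$. Hence

$$
\mathbb E|W_N|^2\le20K^2\sum_t\lambda_t
\le\frac{200K^2\Lambda^4|s|(s^2+\log K)}{\sqrt N}.
$$

For a large enough universal $C$, we obtain $\mathbb E|W_N|\le\beta^4/2$ and $s^4/(8N)\le\beta^4/2$.

Averaging $\prod_ta_t$ over the $G_t$ gives $\prod_t\big(1-v^2/2+(\theta_t+ivw)^\top\xi_t\big)$. This is a unit product times $(\prod_tk_t)^{1/2}\le\sqrt{2K}$. By (5), its correlation with $y-f$ is at most $\beta^4/2$. Its mean is $(1-v^2/2)^N$, which is within $s^4/(8N)$ of $e^{-s^2/2}$. Thus, for $|s|\le\beta^{-2}$,

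$$
\big|\mathbb E[(y-f)L_\theta e^{isX}]\big|\le\beta^4,\qquad
\big|\mathbb E[L_\theta e^{isX}]-e^{-s^2/2}\big|\le\beta^4. \tag{7}
$$

### C.3 Thresholds

For an interval $I$ of length at most $2/\beta$, let $g_I$ equal one on $I$ and fall linearly to zero within distance $\beta$. Its Fourier transform satisfies $|\widehat g_I(s)|\le\min\{3/\beta,\,4/(\beta s^2)\}$.

Each expression in (7) is the Fourier transform of a signed measure with total variation at most $2\sqrt K$. By Fourier inversion, split at $|s|=\beta^{-2}$, the integral of $g_I$ against either measure has modulus at most $(6\beta+16\sqrt K\beta)/(2\pi)\le\varepsilon$. Replacing $L_\theta$ by $L$ gives

$$
|\mathbb E_Q[(y-f)g_I(X)]|\le2\varepsilon,\qquad
|\mathbb E_Qg_I(X)-\mathbb Eg_I(G)|\le2\varepsilon. \tag{8}
$$

Given $b$, let $b'$ be its nearest point in $[-1/\beta,1/\beta]$. Then

$$
\big|\mathbf 1\{X>b\}-g_{[b',1/\beta]}(X)\big|
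\le g_{[b'-\beta,b']}(X)+\big(1-g_{[\beta-1/\beta,\;1/\beta-\beta]}(X)\big).
$$

Each of the two terms on the right has Gaussian expectation at most $\varepsilon$. By (8), each has $Q$-expectation at most $3\varepsilon$. Using (8) again, together with $|f-p|\le\varepsilon$, we get

$$
|\mathbb E_Q[(y-p)\mathbf 1\{X>b\}]|\le9\varepsilon. \tag{9}
$$

Taking limits gives the same bound for $\mathbf 1\{X\ge b\}$.

### C.4 Error and AUROC

Let $\widehat h=\mathbf 1\{p>1/2\}$ and $h=\mathbf 1\{X>b\}$. The difference between their errors is

$$
\mathbb E_Q[(1-2p)(\widehat h-h)]-2\,\mathbb E_Q[(y-p)(\widehat h-h)].
$$

The first term is nonpositive. The second is at most $24\varepsilon$ by (6) and (9).

For a score $S$ with an independent copy $S'$, define $\mathrm{rk}_S=Q(S'<S\mid S)+\frac12Q(S'=S\mid S)$. Symmetry between the copies gives

$$
\pi(1-\pi)\,\mathrm{AUROC}_Q(S)=\mathbb E_Q[y\,\mathrm{rk}_S]-\pi^2/2,
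$$

$$
\mathbb E_Q[p\,\mathrm{rk}_S]\le\tfrac12\mathbb E_Q\max(p,p')=\mathbb E_Q[p\,\mathrm{rk}_p].
$$

It follows that

$$
\pi(1-\pi)\big(\mathrm{AUROC}_Q(X)-\mathrm{AUROC}_Q(p)\big)\le\mathbb E_Q[(y-p)(\mathrm{rk}_X-\mathrm{rk}_p)].
$$

Here $\mathrm{rk}_X$ is an average of threshold indicators and $\mathrm{rk}_p$ is a function of $p$. By (9) and (6), the right side is at most $12\varepsilon$. ∎

## D Proof of Theorem 3

We use the pairwise-correlation argument of Feldman et al. (2017), with a hidden Gaussian direction as in Diakonikolas et al. (2021).

### D.1 Hidden Direction

Let $\mathrm{He}_m$ be the probabilists' Hermite polynomial, and set

$$
h(z)=\mathrm{He}_m(\sqrt2z)\,e^{-z^2/2}/\sqrt{m!}.
$$

The inequality $|\mathrm{He}_m(u)|\le\sqrt{m!}\,e^{u^2/4}$ (Indritz, 1961) gives $|h|\le1$. A change of variables gives

$$
\mathbb E[h(G)k(G)]=(2\cdot m!)^{-1/2}\,\mathbb E[\mathrm{He}_m(G)\,k(G/\sqrt2)]. \tag{10}
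$$

Thus $h$ is orthogonal to all polynomials of degree below $m$. For $a\sim\mathcal N(0,I_D)$ and unit vectors $w,w'$, its Hermite expansion yields $|\mathbb E[h(w^\top a)h(w'^\top a)]|\le|w^\top w'|^m$.

By Hoeffding's inequality for random sign vectors, there is a set $\mathcal W$ of $\lfloor e^{\sqrt D/4}\rfloor$ unit vectors with $|w^\top w'|\le D^{-1/4}$ for all $w\ne w'$.

Under $P_w$, let $b\in\{\pm1\}$ have conditional mean $h(w^\top a)$. Under $P_0$, let $b$ be an independent fair sign. For $R$ independent copies of $(a,b)$, the likelihood ratio is $Y_w=\prod_{j\le R}(1+b_jh(w^\top a_j))$. Under $P_0$, these ratios have variance at most $2^R$ and pairwise covariance at most $\nu^2/2$.

Fix a query, and let $A$ be the set of $w$ for which its mean exceeds its null mean by more than $\nu$. Cauchy–Schwarz applied to $\sum_{w\in A}(Y_w-1)$ gives

$$
|A|^2\nu^2\le|A|2^R+|A|^2\nu^2/2 .
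$$

Counting both signs, the null answer is invalid for at most $2^{R+2}/\nu^2$ directions.

Run the learner on null answers. Append one query $b\psi(a)$, where $|\psi|\le1$ is determined by its output as described below. For at least half of $\mathcal W$, all $T+1$ null answers are valid. Let the oracle return the null answer whenever it is valid. Averaging over the learner's randomness, there is a $w$ for which, with probability at least $1/2$,

$$
|\mathbb E_{P_w}[b\psi(a)]|\le\nu. \tag{11}
$$

We also need one calculation. Shift $N$ independent standard Gaussian steps, each by a vector of squared norm $u/N$. The true and linearized densities then satisfy $\mathbb EL^2=e^u$ and $\mathbb E[LL_\theta]=\mathbb EL_\theta^2=(1+u/N)^N$. Hence

$$
\mathbb E(L-L_\theta)^2=e^u-(1+u/N)^N\le\frac{u^2e^u}{2N}. \tag{12}
$$

### D.2 Independent Responses

Use a single question and independent steps $\xi_t\sim\mathcal N(0,I_D)$. Put $a=N^{-1/2}\sum_t\xi_t$, draw $b$ as under $P_w$, and set $y=(1+b)/2$. A labeled response can be simulated from $(a,b)$ without knowing $w$, so D.1 applies.

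Let $Q$ shift each step by $\sqrt{2m/N}\,w$. Equation (12) gives the stated bound on $\Delta_K(Q)$. By (10) and $m!\le e\sqrt m(m/e)^m$,

$$
\mathbb E_Qy-\frac12=\frac12\mathbb Eh(G+\sqrt{2m})
=\frac{e^{-m/2}m^{m/2}}{2\sqrt{2\cdot m!}}\ge\frac{m^{-1/4}}5 .
$$

A rule with selection probabilities $\sigma_i$ has accuracy $\frac12+\frac n2\mathbb E_{P_w}[b\psi(a)]$, where $\psi(a)=\frac1n\sum_i\mathbb E[\sigma_i\mid a_i=a]$. Now (11) proves (a).

### D.3 Unconditional Covariance

Let the question be $a$ and its hidden reference answer be $b$. Set $\xi_t=G_ta$ with independent standard normals $G_t$, and let $y=\mathbf 1\{b=\operatorname{sign}\sum_tG_t\}$. The features are conditionally centered, and $\mathbb EF_t=\mathbb E[aa^\top]=I$. Any collection of labeled branched responses can be simulated from one copy of $(a,b)$. Thus D.1 applies with $R=1$.

Take $\theta_t=\pm w/(2\sqrt N)$, a schedule in $\Theta_2$, and let $Q$ shift $G_t$ by $\theta_t^\top a$. Apply (12) given $a$, with $u=(w^\top a)^2/4$. Since $\mathbb E[u^2e^u]<\infty$, we get $\Delta_2(Q)=O(N^{-1/2})$.

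Let $\Phi$ be the standard normal distribution function. For the better sign, $\mathbb E_Qy-\frac12=|\mathbb E[h(G)\Phi(G/2)]|$. Use (10), Gaussian integration by parts and $\mathbb E\Phi((G+r)/\sqrt8)=\Phi(r/3)$. This quantity equals

$$
\frac{3^{-m}(m-2)!!}{2\sqrt{\pi\,m!}}\ \ge\ \frac{3^{-m}}{4m},
$$

where the inequality uses $m!\le m^2((m-2)!!)^2$.

Any selection rule has accuracy $\frac12+\frac12\mathbb E_{P_w}[b\psi(a)]$, where $\psi(a)$ is the conditional mean of $\operatorname{sign}\sum_tG_t$ for the selected response. Equation (11) proves (b). ∎
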